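\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.00in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}
\title{Diameter Polytopes of Three or More Solutions and Trees of Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The diameter polytope of a binary program encodes two feasible solutions together with their overlap.
In this article, we consider its analogue for $k$ solutions with separate objective functions.
For every $k\geq 3$, we determine the binary programs for which this polytope is completely described by the inequalities inherited from the given program and those that link the solutions.
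They are exactly the programs whose feasible set is obtained by gluing generalized matroids, possibly with complemented variables, along a tree.
The classification extends to real functions on subsets of the cube.
It shows that if the matrix of edge directions of a $0/1$-polytope is totally unimodular, then it is a network matrix, and it yields a converse to the existence of competitive equilibria for gross substitutes.
In addition, we show that lattices take the place of matroids when the solutions are to be uniform rather than diverse.
Finally, we treat packing and covering programs, the linear ordering problem, and the symmetric traveling salesman problem.
\end{abstract}

\begin{keyword}
diameter polytope \sep maximum diversity \sep generalized matroid \sep total unimodularity \sep gross substitutes
\MSC[2020] 52B12 \sep 52B40 \sep 90C27 \sep 90C57 \sep 91B50
\end{keyword}
\end{frontmatter}

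\section{Introduction}
Users of an optimization model often want several good solutions that differ from one another; see~\cite{Engelhardt2026} for a survey.
Cameron, Charmot, and Pulaj~\cite{Cameron2020} gave a polyhedral approach to this problem.
Their diameter polytope joins two feasible solutions $x,y$ of a binary program by the inequalities $x_i+y_i-z_i\leq 1$.
Under a disjointness hypothesis, they proved that these inequalities, the bounds on $z$, and the facets of the given program all define facets.
They proposed extending the model to more than two solutions, to separate objective functions, and to solutions that are as uniform as possible.
For each of these models, it is natural to ask when the inherited and linking inequalities are \emph{all} that is needed, since the problem then becomes a linear program over copies of the original polytope.

In this article, we answer that question for every binary program and every number $k\geq3$ of solutions.
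In Section~\ref{sec:main}, we prove that the description is complete if and only if the variables can be arranged as the edges of a tree so that the constraints amount to one generalized matroid at each node, with some variables possibly complemented (Theorem~\ref{thm:main} and Corollary~\ref{cor:polytope}).
In particular, a description that is complete for three solutions is complete for any number.
In Section~\ref{sec:uniform}, we prove the corresponding theorem for uniform solutions.
Sections~\ref{sec:packing} and~\ref{sec:lop-tsp} contain applications.
We do not classify the case $k=2$, where the class of programs is strictly larger.

We now compare these results with earlier work.
That matroid structure is sufficient goes back to Edmonds~\cite{Edmonds1970}.
More generally, it is sufficient that the edge directions form a totally unimodular matrix.
This is part of the unimodularity theorem of Danilov, Koshevoy, and Murota~\cite{Danilov2004,Danilov2001} and Baldwin and Klemperer~\cite{Baldwin2019}; see also~\cite{Tran2019}.
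The necessity half of that theorem uses one solution, or agent, for each column of a bad submatrix, so their number grows with the dimension.
It also allows every totally unimodular matrix, including the cographic and exceptional ones in Seymour's decomposition~\cite{Seymour1980}.
Our contribution is that, for a single set or function on the cube, three solutions already force total unimodularity, only network matrices occur, and the set or function itself decomposes.
The proof does not use Seymour's theorem.

A different converse is due to Gul and Stacchetti~\cite{Gul1999}, who test a valuation against agents with unit demand; we test it only against copies of itself.
The requirement that two goods be consistently substitutes or consistently complements, which is our first step, is developed for bundles of goods in~\cite{Jagadeesan2025}.
Our parity arguments on cycles are modeled on those for balanced matrices~\cite{Conforti2006}.
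For stable sets, a change between two and three copies is known from the perfection of Cartesian products with a complete graph~\cite{deWerra1999,Ravindra1977}.
Lastly, when all solutions share one objective function, diverse solutions can be computed for matroids, totally unimodular constraints, and certain lattices~\cite{deBerg2025,Hanaka2021,Kaibel2015}.
Those results concern symmetric objectives and do not describe the full polytope.

\section{The $k$-Diameter Polytope of a Binary Program}\label{sec:main}
Let $X\subseteq\{0,1\}^n$ be the non-empty feasible set of a binary program, and let $P:=\conv X$.
We write $e$ for the all ones vector, $e_i$ for a unit vector, and $[n]:=\{1,\ldots,n\}$.
For $k\geq2$, $x^1,\ldots,x^k\in X$, and $t:=x^1+\cdots+x^k$, we have
\[
\sum_{\ell<m}\|x^\ell-x^m\|^2=(k-1)e^Tt-2\sum_{i=1}^n\binom{t_i}{2}.
\]
The linear term can be absorbed into the objective functions.
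Hence, diverse solutions with objectives $c^1,\ldots,c^k$ are found by maximizing $\sum_\ell (c^\ell)^Tx^\ell-\epsilon e^Tz$, where $\epsilon>0$, subject to the \emph{linking inequalities}
\begin{equation}\label{eq:link}
r\,t_i-\binom{r+1}{2}\leq z_i\leq\binom{k}{2},\qquad i\in[n],\quad r=0,\ldots,k-1.
\end{equation}
The largest of these lower bounds is $\phi(t_i)$, where $\phi$ is the piecewise linear function that interpolates $\binom{r}{2}$ at $r=0,\ldots,k$.

\begin{definition}
The \emph{$k$-diameter polytope} of $X$ is
\[
D_k(X):=\conv\left\{(x^1,\ldots,x^k,z)\in X^k\times\mathbb{Z}^n\colon\text{\eqref{eq:link} holds}\right\}.
\]
It is \emph{basic} if it equals $Q_k(X):=\left\{(x^1,\ldots,x^k,z)\in P^k\times\mathbb{R}^n\colon\text{\eqref{eq:link} holds}\right\}$.
\end{definition}

For $k=2$, the inequalities~\eqref{eq:link} read $0\leq z\leq e$ and $x^1+x^2-z\leq e$, so $D_2(X)$ is the diameter polytope of~\cite{Cameron2020}.

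We work with functions in place of sets.
A \emph{valuation} on a finite set $V$ of variables is a function $f\colon\{0,1\}^V\to\mathbb{R}\cup\{-\infty\}$ whose \emph{domain}, the set where it is finite, is non-empty.
A set $X$ is identified with the valuation that is zero on $X$ and $-\infty$ elsewhere.
For a \emph{price} $p\in\mathbb{R}^V$, let
\[
h(p):=\max_x\left(f(x)+p^Tx\right),
\]
and let $F(p)$ be the set of maximizers.
The sets $F(p)$ are the \emph{cells} of $f$.
If $\{x,y\}$ is a cell with two elements, then $d=x-y$ is a \emph{direction} of $f$.
We say that $d$ \emph{contains} $i$ if $d_i\neq0$ and \emph{avoids} $i$ otherwise.
The \emph{direction matrix} has the directions as its columns.
For a set $X$, the cells are the vertex sets of the non-empty faces of $P$, and the directions are the edge vectors of $P$.

We use three elementary facts throughout.
First, the vertex set of a non-empty face of $\conv F(p)$ is a cell, as is seen by perturbing $p$.
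Second, fixing $x_j$ at a value that it takes on the domain gives a \emph{slice} of $f$.
Taking $|p_j|$ large shows that the cells of the slice are the cells of $f$ on which $x_j$ has that value.
Thus, the directions of the slices at $j$ are the directions of $f$ that avoid $j$.
Third, for $U\subseteq V$, the cells of the \emph{projection} $f^U(y):=\max\{f(x)\colon x_U=y\}$ are projections of cells of $f$.
Since the graph of a polytope is connected, every direction of $f^U$ is the restriction of a direction of $f$.

\begin{definition}
A valuation is \emph{$k$-exact} if, for all cells $F_1,\ldots,F_k$ and all $x^\ell\in\conv F_\ell$, there are $y^\ell\in F_\ell$ such that $\sum_\ell y^\ell$ agrees with $\sum_\ell x^\ell$ in every coordinate in which the latter is an integer.
\end{definition}

Taking $F_k$ to be a single point shows that $k$-exact implies $(k-1)$-exact.
Exactness is preserved by projection, by adding an affine function, and by \emph{complementing} a variable, i.e., replacing $x_i$ with $1-x_i$.
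The following proposition connects the two definitions.

\begin{proposition}\label{prop:exact}
The polytope $D_k(X)$ is basic if and only if $X$ is $k$-exact.
\end{proposition}
\begin{proof}
Suppose that $X$ is $k$-exact, and let $(x,z)$ be a vertex of $Q_k(X)$, where $x=(x^1,\ldots,x^k)$.
Each $z_i$ equals $\phi(t_i)$ or $\binom k2$.
Apply exactness to the smallest faces of $P$ containing $x^1,\ldots,x^k$ to obtain $y\in X^k$.
For small $|\lambda|$, the point $x+\lambda(y-x)$ lies in $P^k$, and each $\phi(t_i)$ is affine in $\lambda$.
Hence, this segment lifts to a segment of $Q_k(X)$ through $(x,z)$.
It follows that $x=y$, so the vertex is integral.

Conversely, suppose that $D_k(X)$ is basic, and let $x^\ell\in\conv F_\ell$ have sum $\bar t$.
Each point $(r,\phi(r))$, $r=0,\ldots,k$, is a vertex of the polygon given by $0\leq t_i\leq k$ and~\eqref{eq:link}.
Therefore, restricting the $\ell$th solution to $\conv F_\ell$, and requiring $(t_i,z_i)=(\bar t_i,\phi(\bar t_i))$ whenever $\bar t_i$ is an integer, defines a non-empty face of $Q_k(X)$.
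Any vertex of this face provides $y^1,\ldots,y^k$.
\end{proof}

Next, we define the valuations that appear in the classification.
For a node $v$ of a tree, $\delta(v)$ denotes the set of edges at $v$.

\begin{definition}
A valuation is \emph{matroidal} if, after complementing some variables, each of its directions has the form $\pm e_i$ or $e_i-e_j$.
A valuation $f$ on $V$ is a \emph{matroidal tree} if there are a tree $T$ with edge set $V$ and, for each node $v$, a matroidal valuation $f_v$ on $\delta(v)$ such that
\[
f(x)=\sum_v f_v\left(x_{\delta(v)}\right).
\]
\end{definition}

Without complementation, this condition on directions characterizes the $M^\natural$-concave, or gross substitutes, valuations~\cite{Baldwin2019,Fujishige2003,Murota2003}.
For sets, it characterizes the generalized matroids~\cite{Frank1988}.
Complemented variables are considered in~\cite{Sun2006}.
The domain of a matroidal valuation is matroidal, since the ends of any edge of its convex hull form a cell.
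Thus, if a set is a matroidal tree, then each $f_v$ can be taken to be a set.
Examples are the bases of a matroid, where $T$ is a star, the solutions of $x_1\leq\cdots\leq x_n$, where $T$ is a path, and the matchings of any tree.

A matrix with rows indexed by $V$ is a \emph{network matrix} if its columns are signed incidence vectors of paths in an oriented tree with edge set $V$.
Network matrices are totally unimodular~\cite[Section~19.3]{Schrijver1986}.
The next result is the easy half of the classification; part~(b) is the known argument from~\cite{Danilov2004}.

\begin{proposition}\label{prop:easy}
Let $f$ be a valuation.
\begin{enumerate}[(a)]
\item If $f$ is a matroidal tree on $T$, then its direction matrix is a network matrix for an orientation of $T$.
\item If the direction matrix of $f$ is totally unimodular, then $f$ is $k$-exact for every $k$.
\end{enumerate}
\end{proposition}
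\begin{proof}
(a) Choose signs $\tau^v\in\{\pm1\}^{\delta(v)}$ so that each direction of $f_v$ is $\pm e_i$ or $\tau^v_ie_i-\tau^v_je_j$.
We may negate any $\tau^v$.
Working outward from a root, we can therefore give each edge opposite signs at its two ends, and we orient it toward the positive end.

Let $F(p)=\{x,y\}$ and $d=x-y$.
Suppose that $d=d'+d''$, where the supports of $d'$ and $d''$ are non-empty and share no node.
Then $f(y+d')+f(y+d'')=f(x)+f(y)$, so $y+d'\in F(p)$, which is impossible.
Hence, the support of $d$ is connected.
Now fix $v$, and maximize $f(w)+p^Tw$ over the variables outside $\delta(v)$.
The result is $f_v$ plus functions of single variables, each of which is affine or fixes its variable.
Thus, the projection of $F(p)$ to $\delta(v)$ is a cell of $f_v$.
It follows that $d$ contains at most two edges at $v$, and that $\tau^v_id_i+\tau^v_jd_j=0$ if it contains two edges $i,j$.
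Therefore, $d$ is the signed incidence vector of a path.

(b) Let $x^\ell\in\conv F_\ell$ have sum $t$, and let $S:=\{i\colon t_i\in\mathbb{Z}\}$.
Choose a vertex $y$ of the polytope of tuples in $\prod_\ell\conv F_\ell$ whose sum agrees with $t$ on $S$.
In the smallest face of $\conv F_\ell$ containing $y^\ell$, choose a vertex $w^\ell$, and choose edge vectors that form a basis $B_\ell$ of the parallel linear space.
Write $y^\ell=w^\ell+B_\ell\lambda^\ell$.
Since $y$ is a vertex, the rows of $[B_1\cdots B_k]$ indexed by $S$ form a matrix $M$ with independent columns.
Since $M$ is totally unimodular and $M\lambda=(t-\sum_\ell w^\ell)_S$ is integral, $\lambda$ is integral.
Hence, $y^\ell\in F_\ell$.
\end{proof}

\subsection{Cycles of Interacting Variables}\label{subsec:cycles}
Let $G$ be the graph on $V$ in which two variables are adjacent if some direction of $f$ contains both.
A price $p$ \emph{locks} a pair $ij$ if the projection of $F(p)$ to $\{i,j\}$ is one of the two \emph{diagonals} of the square, namely, the \emph{positive} diagonal $\{00,11\}$ or the \emph{negative} diagonal $\{01,10\}$.
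Every edge of $G$ is locked by some price.
Since only three cells are available, we will need prices that lock many edges at once.

For a function $\varphi$ of the prices, let $\Delta_i^\alpha\varphi(p):=\varphi(p+\alpha e_i)-\varphi(p)$.
Distinct variables $i,j$ are \emph{coupled in $\varphi$} if $\Delta_i^\alpha\Delta_j^\beta\varphi(p)\neq0$ for some $\alpha,\beta,p$.
If $i$ and $u$ are not coupled, then $\Delta_i^\alpha\varphi$ and all its further differences are independent of $p_u$.
If no coupled pair meets two parts of a partition, then $\varphi$ is \emph{separable} over that partition, i.e., it is a sum of functions of the individual parts.

\begin{lemma}\label{lem:local}
The following hold for every valuation $f$.
\begin{enumerate}[(a)]
\item Variables that are coupled in $h$ are adjacent in $G$.
\item The valuation $f$ is separable over the components of $G$.
\item Whether $p$ locks $ij$ is determined by the numbers $\Delta_i^\alpha\Delta_j^\beta h(p)$.
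These depend only on the prices of $i$, $j$, and their common neighbors in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $i,j$ be non-adjacent and fix the other prices.
Let $g$ be the projection of $f(x)+\sum_{u\neq i,j}p_ux_u$ to $\{i,j\}$.
No diagonal is a cell of $g$.
Hence, the domain of $g$ is a vertex, a side, or the whole square, and $g$ is affine on it.
Therefore, $h$ is a function of $p_i$ plus a function of $p_j$.

(b) By (a), $h$ is separable over the components.
So is $f$, since $f(x)=\inf_p\left(h(p)-p^Tx\right)$, as is seen by taking large multiples of $p=2x-e$.

(c) For small $\epsilon>0$ and $\alpha,\beta\in\{\pm\epsilon\}$, we have
\[
\Delta_i^\alpha\Delta_j^\beta h(p)=\max_{x\in F(p)}(\alpha x_i+\beta x_j)-\max_{x\in F(p)}\alpha x_i-\max_{x\in F(p)}\beta x_j.
\]
This is non-zero exactly when neither variable is constant on $F(p)$ and the corner of the square selected by $(\alpha,\beta)$ is missing from the projection.
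Thus, $p$ locks $ij$ if and only if, for all small $\epsilon$, two of these four numbers are non-zero.
The second assertion follows from~(a).
\end{proof}

Our use of exactness is contained in the next lemma.

\begin{lemma}\label{lem:parity}
Let $f$ be $3$-exact, and let $S=\{s_1,\ldots,s_m\}$ consist of $m\geq2$ variables, indexed cyclically.
Give each index $\nu$ a diagonal on $\{s_\nu,s_{\nu+1}\}$ and one of three colors, with consecutive indices colored differently.
Suppose that, for each color, some cell projects to $S$ as the product of the diagonals of that color and a single point in the remaining coordinates.
Then, the number of positive diagonals is even.
\end{lemma}
\begin{proof}
In the convex hull of each cell, choose a point that projects to the center of the product.
At each $s_\nu$, two of the points have value $1/2$, and the third cell is constant.
By exactness, there are members of the cells such that, at each $s_\nu$, the two corresponding values sum to one.
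Let $\xi_\nu\in\{0,1\}$ be the value at $s_\nu$ of the member that has the color of $\nu$.
Then, $\xi_{\nu+1}=1-\xi_\nu$ if the diagonal of $\nu$ is positive, and $\xi_{\nu+1}=\xi_\nu$ otherwise.
The result follows from $\xi_{m+1}=\xi_1$.
\end{proof}

Assume that $f$ is $3$-exact until the end of Section~\ref{subsec:cross}.
The case $m=2$, which needs only $2$-exactness, shows that
\[
\sigma_{ij}:=d_id_j
\]
is the same for all directions $d$ containing $i$ and $j$.
We call $\sigma_{ij}$ the \emph{sign} of the edge $ij$, and we call a cycle of $G$ \emph{admissible} if it has an even number of positive edges.
The case $m=3$ gives the \emph{triangle rule}: if each pair among $i,j,l$ is contained in a direction that avoids the third variable, then $\sigma_{ij}\sigma_{jl}\sigma_{il}=-1$.
For longer cycles, we use the following criterion.

\begin{lemma}\label{lem:color}
A cycle $C$ of $G$ is admissible if it has a proper edge coloring with three colors such that, for each color,
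\begin{enumerate}[(i)]
\item some price locks all edges of that color, and
\item no direction contains two edges of that color, or one such edge and a vertex of $C$ not covered by that color.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a color, let $F$ be the cell given by (i), and let $Z$ be its projection to the vertices of $C$.
Along an edge of $\conv F$, the two variables of a locked pair change together or not at all.
By (ii), every direction of the set $Z$ is therefore supported on one locked pair or on the uncovered vertices.
By Lemma~\ref{lem:local}(b), $Z$ is the product of the diagonals and a set $Z'$ on the uncovered vertices.
Fixing a point of $Z'$ selects a face of $\conv F$ that is as required in Lemma~\ref{lem:parity}.
Each diagonal has the sign of its edge, so $C$ is admissible.
\end{proof}

\begin{lemma}\label{lem:triangles}
If every triangle of $G$ is admissible, then so is every cycle.
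\end{lemma}
\begin{proof}
Let $C$ be a shortest inadmissible cycle, of length $m\geq4$.
It has no chord, since one of the two cycles formed by a chord would be inadmissible.
Suppose that a vertex $u$ outside $C$ has at least four neighbors on $C$.
They cut $C$ into arcs of length at most $m-3$, and each arc forms an admissible cycle with $u$.
These cycles use each edge of $C$ once and each edge from $u$ to $C$ twice, so $C$ is admissible, a contradiction.

For an edge $E$ of $C$, let $U_E$ consist of its ends and their common neighbors.
By the previous paragraph, disjoint edges have disjoint sets $U_E$.
By Lemma~\ref{lem:local}(c), we can lock any matching of $C$ by choosing the prices on these sets separately.
Hence, any proper edge coloring with three colors satisfies Lemma~\ref{lem:color}(i).
It satisfies (ii) because no three vertices of $C$ are pairwise adjacent.
Thus, $C$ is admissible, a contradiction.
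\end{proof}

\subsection{Separating Variables}\label{subsec:cross}
Lemma~\ref{lem:triangles} will settle the case where no direction contains three variables.
For the other case, we need a variable at which $f$ splits.
In this subsection, we assume that no variable is constant on the domain of $f$, and that there are no \emph{twins}, i.e., two variables that are always equal or always opposite on the domain.

Fix $j\in V$, and let $N$ be its set of neighbors in $G$.
Let $G_j$ be the graph on $V\setminus\{j\}$ in which two variables are adjacent if some direction contains both and avoids $j$.
Two variables \emph{cross at $j$} if they are adjacent in $G-j$ but not in $G_j$; both then lie in $N$.

Complement variables so that $\sigma_{ju}=1$ for all $u\in N$.
Let $R$ be the set of directions with $d_j=1$.
These are $0/1$ vectors supported on $N\cup\{j\}$.
For $u\in N$, let $R_u:=\{d\in R\colon d_u=1\}$, which is non-empty.

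Let $h_0$ and $h_1$ be the functions $h$ of the slices $x_j=0$ and $x_j=1$, defined on $\mathbb{R}^{V\setminus\{j\}}$, and put
\[
\theta:=h_1-h_0.
\]
Call $p$ \emph{generic} if, on the domain of each slice, the values of $f$ plus the price term are distinct.
This excludes finitely many hyperplanes.
For generic $p$, the maximizers $y^0,y^1$ of the two slices form a cell when $p_j=-\theta(p)$.
Hence, $d=y^1-y^0$ belongs to $R$, and $\partial_u\theta(p)=d_u$ for $u\neq j$.
Every $d\in R$ arises in this way, by perturbing a price that defines it.
In particular, $\theta$ depends only on $p_N$.
By Lemma~\ref{lem:local}(a), applied to the slices, variables coupled in $\theta$ are adjacent in $G_j$.

\begin{lemma}\label{lem:facts}
Let $u,s,w$ denote distinct members of $N$.
\begin{enumerate}[(a)]
\item If $u$ and $s$ are adjacent in $G_j$, then $R_u$ and $R_s$ are disjoint when $\sigma_{us}=-1$ and nested when $\sigma_{us}=1$.
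\item Every $d\in R_s$ is the sum of some $d'\in R\setminus R_s$ and a direction that avoids $j$.
In particular, $R_s\neq R$.
\item If $R_s\subseteq R_w$ and $u$ is coupled with $s$ in $\theta$, then $u$ is coupled with $w$ in $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A member of $R_u\cap R_s$ gives $\sigma_{us}=1$.
If $\sigma_{us}=1$ and the sets are not nested, then $j,u,s$ violate the triangle rule.

(b) Choose a generic price that gives $d$.
Let $y^{\eta\zeta}$ be the best point of the domain with $(x_j,x_s)=(\eta,\zeta)$, if there is one.
These points do not depend on $p_s$, and $d=y^{11}-y^{00}$.
Since $j$ and $s$ are not twins, $y^{10}$ or $y^{01}$ exists.
In the first case, lowering $p_s$ shows that $d':=y^{10}-y^{00}$ belongs to $R$, and a suitable $p_s$ makes $\{y^{10},y^{11}\}$ a cell of a slice.
In the second case, raise $p_s$ and take $d':=y^{11}-y^{01}$.

(c) As in (b), $x_w$ takes some value in both slices.
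If the other prices are bounded and $p_w$ favors that value strongly enough, then $\partial_w\theta=0$ at generic points, and hence $\partial_s\theta=0$.
Thus, a non-zero value of $\Delta_u^\alpha\Delta_s^\beta\theta$ can be made zero by changing $p_w$ alone.
This is possible only if $u$ and $w$ are coupled.
\end{proof}

The next lemma shows that a single crossing pair divides all neighbors of $j$ into two sides.

\begin{lemma}\label{lem:sides}
If some pair crosses at $j$, then $N$ has a partition into non-empty sets $A$ and $B$ such that every $a\in A$ crosses every $b\in B$ at $j$, and $\theta(p)=\theta_A(p_A)+\theta_B(p_B)$.
\end{lemma}
\begin{proof}
Throughout the proof, coupling refers to $\theta$.
Let $u,w$ be any crossing pair.
They are not coupled.

First, we show that no $s$ is coupled with both.
Suppose otherwise.
Then, $s$ is adjacent to both in $G_j$, and Lemma~\ref{lem:facts}(c) shows that $R_s$ is contained in neither $R_u$ nor $R_w$.
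Choose $d\in R_u\cap R_w$.
If $d\in R_s$, then Lemma~\ref{lem:facts}(a) gives $R_u\cup R_w\subseteq R_s$.
The vector $d'$ of Lemma~\ref{lem:facts}(b) then avoids $u$ and $w$.
Hence, the direction $d-d'$ contains both and avoids $j$, although $u$ and $w$ cross.
If $d\notin R_s$, then Lemma~\ref{lem:facts}(a) gives $\sigma_{us}=\sigma_{sw}=-1$, while $\sigma_{uw}=1$.
A direction that avoids $j$ cannot contain both $u$ and $w$.
Therefore, $d$ and the directions that define the edges $us$ and $sw$ of $G_j$ violate the triangle rule.

Second, we show that every $s$ coupled with $u$ crosses $w$.
Let $W$ consist of $w$ and the variables coupled with $w$.
By the first step, $u,s\notin W$, and $u$ is coupled with no member of $W$.
Choose $p,\alpha,\beta$ with $\Delta_u^\alpha\Delta_s^\beta\theta(p)\neq0$.
This number is independent of $p_W$, whereas the differences of $\theta$ in the variable $w$ depend only on $p_W$.
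Fix $\eta\in\{0,1\}$.
Since $\emptyset\neq R_w\neq R$, we can move $p_W$ into an open set on which $\partial_w\theta=\eta$.
After a small perturbation, all but finitely many points of the segments
\[
[p,\;p+\beta e_s]\qquad\text{and}\qquad[p+\alpha e_u,\;p+\alpha e_u+\beta e_s]
\]
are generic, and the increments of $\theta$ along them still differ.
Hence, $\partial_s\theta$ takes both values $0$ and $1$ at generic points of their union.
It follows that $(d_s,d_w)$ takes all four values as $d$ ranges over $R$.
Thus, $s$ and $w$ are adjacent in $G$ and, by Lemma~\ref{lem:facts}(a), not in $G_j$.

Now fix $w$, let $A$ be the set of variables that cross $w$ at $j$, and let $B:=N\setminus A$, so that $w\in B$.
By the second step, no member of $A$ is coupled with a member of $B$, so $\theta=\theta_A+\theta_B$.
For $a\in A$ and $b\in B$, the derivatives $\partial_a\theta$ and $\partial_b\theta$ each take both values, and they can be chosen independently.
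As before, $a$ and $b$ cross.
\end{proof}

The two sides could still be connected through variables that are not adjacent to $j$.
The following lemma excludes this.

\begin{lemma}\label{lem:cut}
In the situation of Lemma~\ref{lem:sides}, no path of $G_j$ joins $A$ to $B$.
\end{lemma}
\begin{proof}
Suppose that $a=s_0,s_1,\ldots,s_r=b$ is a shortest such path.
Then, $r\geq2$ and the inner vertices lie outside $N$, so every direction that contains an inner vertex avoids $j$.
Hence, the subgraph of $G$ induced by $\{j,s_0,\ldots,s_r\}$ consists of the path and the triangle $ajb$, whose three edges are positive.
Moreover,
\begin{equation}\label{eq:triple}
\text{the only triple of these vertices that lies in a direction is }\{a,j,b\}.
\end{equation}
For $r\geq3$, there is no other triangle.
For $r=2$, a direction containing $a$ and $b$ contains $j$, and so avoids $s_1$.

Let $C_1$ be the path closed by $ab$, and let $C_2$ be the path closed by $bj$ and $ja$.
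Their numbers of positive edges differ by one.
We obtain a contradiction by showing that both are admissible.

Let $E_\nu:=s_{\nu-1}s_\nu$, and let $U_\nu$ consist of the ends of $E_\nu$ and their common neighbors in $G_j$.
One end of $E_\nu$ is not adjacent to $j$.
Therefore, the mixed differences of $h$ in the two ends do not depend on $p_j$.
Letting $p_j\to-\infty$ shows that they equal those of $h_0$.
By Lemma~\ref{lem:local}(c), whether $E_\nu$ is locked depends only on the prices on $U_\nu$.
Since the path is shortest,
\begin{equation}\label{eq:disjoint}
U_\nu\cap U_\mu=\emptyset\ \text{ for }\mu\geq\nu+2,\qquad
U_\nu\cap A=\emptyset\ \text{ for }\nu\geq2,\qquad
U_\nu\cap B=\emptyset\ \text{ for }\nu\leq r-1.
\end{equation}
In particular, any matching of the path can be locked by one price.
Color the path alternately with two colors, and give $ab$ the third.
By~\eqref{eq:triple} and Lemma~\ref{lem:color}, $C_1$ is admissible.

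Next, choose $p_A$ in an open set on which $\partial_a\theta_A=1$.
Choose the other prices on $V\setminus\{j\}$ arbitrarily, and then set $p_j=-\theta(p)$.
The resulting cell is the union of the sets $F_0,F_1$ of maximizers in the two slices.
The right and left derivatives of $\theta$ with respect to $p_a$ give
\[
\max_{F_1}x_a-\max_{F_0}x_a=1=\min_{F_1}x_a-\min_{F_0}x_a.
\]
Hence, $x_a=x_j$ on the cell, and $ja$ is locked.
By~\eqref{eq:disjoint}, we can lock $ja$ together with any matching of the path that omits $E_1$.
Likewise, we can lock $bj$ together with any matching that omits $E_r$.

Give $E_1$ and $bj$ the first color, and give $E_r$ and $ja$ the second.
Complete this greedily to a proper edge coloring of $C_2$ with three colors.
We have just verified Lemma~\ref{lem:color}(i).
Condition (ii) follows from~\eqref{eq:triple}, since each of the first two colors covers $a$, $j$, and $b$.
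Thus, $C_2$ is also admissible.
\end{proof}

\subsection{Classification of Basic Diameter Polytopes}
We can now prove our main result.

\begin{theorem}\label{thm:main}
For a valuation $f\colon\{0,1\}^V\to\mathbb{R}\cup\{-\infty\}$, the following are equivalent:
\begin{enumerate}[(a)]
\item $f$ is $3$-exact;
\item $f$ is $k$-exact for every $k$;
\item the direction matrix of $f$ is totally unimodular;
\item the direction matrix of $f$ is a network matrix;
\item $f$ is a matroidal tree.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:easy}, it remains to show that (a) implies (e).
We use induction on $|V|$, the case $|V|\leq1$ being trivial.
Since projections of $f$ are $3$-exact, every projection to a proper subset of $V$ is a matroidal tree, and it remains one when an affine function is added.

If $G$ is disconnected, then Lemma~\ref{lem:local}(b) writes $f$, up to a constant, as a sum of two projections on disjoint sets.
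Identify a node of one tree with a node of the other.
A sum of matroidal valuations on disjoint sets is matroidal, so $f$ is a matroidal tree.
Hence, we may assume that $G$ is connected, and so no variable is constant.

If $i$ and $j$ are twins, then take a tree for $f^{V\setminus\{i\}}$ and subdivide its edge $j$ into two edges $j$ and $i$.
The new node carries the diagonal that relates $x_i$ and $x_j$, which is matroidal.
At the other end of $i$, substitute $x_i$ or $1-x_i$ for $x_j$.
Hence, we may assume that there are no twins.

Suppose that no direction contains three variables.
By the triangle rule and Lemma~\ref{lem:triangles}, the product of the numbers $-\sigma_{ij}$ around every cycle is one.
Therefore, there are signs $\tau_i$ with $\sigma_{ij}=-\tau_i\tau_j$ on every edge of $G$.
Complementing the variables with $\tau_i=-1$ shows that $f$ is matroidal, and we take $T$ to be a star.

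Finally, suppose that a direction contains three variables.
The product of their three signs is one.
By the triangle rule, two of them cross at the third, which we call $j$.
By Lemmas~\ref{lem:sides} and~\ref{lem:cut}, $G_j$ is disconnected.
Each component of $G_j$ meets $N$, since $G$ is connected, and $\theta$ is separable over these components.
If $u,s,w\in N$ were in three different components, then $(d_u,d_s,d_w)$ would take all eight values on $R$, contrary to the triangle rule.
Thus, $G_j$ has exactly two components $V_1,V_2$.
Applying Lemma~\ref{lem:local}(b) to both slices gives
\[
f(x)=f_1(x_{V_1},x_j)+f_2(x_{V_2},x_j).
\]
Each $f_\ell$ differs from a proper projection of $f$ by an affine function of $x_j$, so it is a matroidal tree on some tree $T_\ell$.

One end of the edge $j$ is a leaf of $T_\ell$.
Otherwise, deleting $j$ would divide $V_\ell$ into two non-empty sets over which both slices of $f_\ell$ are separable.
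The cells of a separable valuation are products, so $V_\ell$ would be disconnected in $G_j$.
The valuation at this leaf is affine, since $x_j$ is not constant, and we move it to the other end of $j$.
Now delete the two leaves, and join their neighbors by a single edge $j$.
This represents $f$ as a matroidal tree.
\end{proof}

Together with Proposition~\ref{prop:exact}, this answers the question from the introduction.

\begin{corollary}\label{cor:polytope}
Let $k\geq3$.
Then, $D_k(X)$ is basic if and only if $X$ is a matroidal tree.
Moreover, if the edge vectors of a $0/1$-polytope form a totally unimodular matrix, then they form a network matrix.
\end{corollary}

The last assertion is special to the cube.
Indeed, the non-zero columns of any totally unimodular matrix give the edge directions of the integral zonotope that they generate.

Theorem~\ref{thm:main} also applies to markets with indivisible goods.
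Let $f$ be finite on the whole cube.
Then, every unit vector is a direction, so the directions form a unimodular demand type in the sense of~\cite{Baldwin2019} exactly when (c) holds.
By (d), the incidence matrix of an oriented tree, with one row deleted, then maps all directions to vectors $\pm e_u$ and $e_u-e_v$.
Thus, the demand type of $f$ is a substitutes type after a unimodular change of basis.

A \emph{market over $f$} has a non-negative integer supply vector $\bar t$ and agents whose valuations $f_1,\ldots,f_k$ differ from $f$ by linear functions.
An \emph{equilibrium} consists of prices $q\geq0$ and maximizers $x^\ell$ of $f_\ell(x)-q^Tx$ such that $\sum_\ell x^\ell\leq\bar t$, with equality wherever $q_i>0$.
The following is a converse to the existence of equilibria for gross substitutes~\cite{Kelso1982}.

\begin{corollary}\label{cor:market}
Let $f\colon\{0,1\}^n\to\mathbb{R}$.
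If $f$ is a matroidal tree, then every market over $f$ has an equilibrium.
Otherwise, some market over $f$ with three agents has none.
\end{corollary}
\begin{proof}
Define a fractional equilibrium by allowing each $x^\ell$ to be a convex combination of maximizers.
These are the optimal primal--dual pairs of the linear program that maximizes total value over convex combinations of bundles, subject to the supply.
Hence, they exist, and the prices of any one support the allocation of any other.

Let $f$ be a matroidal tree, and let $x$ be a vertex of the polytope of allocations supported by such prices.
Exactness, applied to the smallest faces containing the $x^\ell$, gives an integral tuple $y$.
For small $|\lambda|$, the point $x+\lambda(y-x)$ stays in the polytope, so $x=y$.

Otherwise, let $x^\ell\in\conv F(p^\ell)$, $\ell=1,2,3$, violate $3$-exactness, and let $S$ be the set of integer coordinates of their sum $t$.
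Put $(\bar t_i,q_i)=(t_i,1)$ on $S$ and $(\bar t_i,q_i)=(3,0)$ elsewhere, and let $f_\ell(x):=f(x)+(p^\ell+q)^Tx$.
Then, $(q,x)$ is a fractional equilibrium.
The allocation $y$ of an equilibrium would be supported by $q$.
It would satisfy $y^\ell\in F(p^\ell)$ and $\sum_\ell y^\ell_S=t_S$, contrary to the choice of $x$.
\end{proof}

\section{Uniform Solutions of a Binary Program}\label{sec:uniform}
To seek solutions that are close to one another, as in~\cite{Kondo2014}, one penalizes variables $z^{\ell m}$ that satisfy
\begin{equation}\label{eq:uniform}
\pm(x^\ell-x^m)\leq z^{\ell m}\leq e,\qquad 1\leq\ell<m\leq k.
\end{equation}
Let $L_k(X)$ be the convex hull of the binary solutions of~\eqref{eq:uniform} with all $x^\ell\in X$.
We call it \emph{basic} if it is described by~\eqref{eq:uniform} and $x^\ell\in P$.
A \emph{lattice} is a subset of the cube that is closed under coordinatewise minimum and maximum.
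The sufficiency in the next theorem is the standard threshold rounding~\cite{Lovasz1983}; the necessity comes from Section~\ref{subsec:cycles}.

\begin{theorem}\label{thm:uniform}
Let $k\geq3$.
Then, $L_k(X)$ is basic if and only if $X$ becomes a lattice after complementing some variables.
\end{theorem}
\begin{proof}
Complementation does not affect~\eqref{eq:uniform}, so let $X$ be a lattice.
Write $x\in P$ as a convex combination of points $y\in X$ that maximizes the mean of $(e^Ty)^2$.
These points form a chain, since replacing an incomparable pair by its minimum and maximum would increase the mean.
Hence, for $0<\lambda<1$, the indicator vector $x(\lambda)$ of $\{i\colon x_i>\lambda\}$ is one of these points.
Round $x^1,\ldots,x^k\in P$ with a common, uniformly distributed $\lambda$.
The mean of $x^\ell(\lambda)$ is $x^\ell$, and the mean of $|x_i^\ell(\lambda)-x_i^m(\lambda)|$ is $|x_i^\ell-x_i^m|$.
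Since $L_k(X)$ is closed under increasing coordinates of $z$ up to one, it is basic.

Conversely, suppose that $L_k(X)$ is basic, and consider three cells as in Lemma~\ref{lem:parity}.
Restrict $x^1,x^2,x^3$ to their convex hulls, and require $z_s^{\ell m}=0$ whenever the colors $\ell$ and $m$ meet at $s$.
This defines a face of $L_k(X)$, which is non-empty because the centers of the three products satisfy these equations.
At a vertex of this face, $\xi_{\nu+1}=\xi_\nu$ for positive diagonals, and $\xi_{\nu+1}=1-\xi_\nu$ for negative ones.
Thus, Lemma~\ref{lem:parity} holds with negative in place of positive.
Consequently, the signs $\sigma_{ij}$ are well defined, and the proofs of Lemmas~\ref{lem:color} and~\ref{lem:triangles} apply when admissible is taken to mean an even number of negative edges.

Every triangle of $G$ is admissible in this sense.
If one direction contains all three vertices, then the product of the signs is one; otherwise, the case $m=3$ applies.
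Hence, every cycle is admissible, and we can complement variables so that each edge vector of $P$ is non-negative or non-positive.
On any face, $e^Tx$ then has a unique maximizer.
It is reached from every vertex of the face along increasing edges, so it dominates all these vertices.
For $x,y\in X$, apply this to the face on which the common zero coordinates of $x$ and $y$ vanish.
Its greatest vertex is the coordinatewise maximum of $x$ and $y$.
The minimum is obtained symmetrically.
\end{proof}

The same rounding shows that three cannot be replaced by two in Theorem~\ref{thm:main}.
Every lattice is $2$-exact, since $x(\lambda)+y(1-\lambda)$ agrees with $x+y$ in its integer coordinates for all but finitely many $\lambda$.
However, the lattice $\{x\in\{0,1\}^4\colon x_1,x_2,x_3\leq x_4\}$ is the vertex set of a pyramid over a cube.
Its directions $e_1+e_2+e_4$, $e_1+e_3+e_4$, and $e_2+e_3+e_4$ violate the triangle rule.

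\section{Diameter Polytopes of Packing and Covering Programs}\label{sec:packing}
The knapsack, acyclic subgraph, and set cover problems are proposed for further study in~\cite{Cameron2020}.
After complementing all variables in the last problem, each has a feasible set that is closed under taking subsets.
Let $X$ be such a family, and delete the variables that are always zero.
The \emph{circuits} of $X$ are its minimal infeasible sets.
Let $H$ be the graph in which two variables are adjacent if they lie in a common circuit.

\begin{proposition}\label{prop:packing}
For $k\geq3$, the following are equivalent:
\begin{enumerate}[(a)]
\item $D_k(X)$ is basic;
\item there are a forest with edge set $[n]$ and matroids $M_v$ on the sets $\delta(v)$ such that a set is feasible if and only if its intersection with each $\delta(v)$ is independent in $M_v$;
\item each variable lies in at most two blocks of $H$, and the circuits within each block satisfy the matroid circuit elimination axiom.
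\end{enumerate}
\end{proposition}
\begin{proof}
If (a) holds, then $X$ is a matroidal tree, and we may replace each $f_v$ by the projection $X_v$ of $X$ to $\delta(v)$ without changing $X$.
By Proposition~\ref{prop:easy}(a), each direction of $X_v$ has at most two non-zero entries.
Since $X_v$ is closed under taking subsets, no direction is $e_i+e_j$.
Hence, $X_v$ is a generalized matroid containing the empty set, i.e., the family of independent sets of a matroid.
This proves (b).
Conversely, (b) gives a matroidal tree after nodes in different components are identified, so (b) implies (a).

Given (b), split each node according to the connected components of its matroid.
The circuits of $X$ are those of the $M_v$, and any two elements of a connected matroid lie in a common circuit.
Thus, $H$ is the line graph of the resulting forest, and its non-trivial blocks are the sets $\delta(v)$ with at least two elements.
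This gives (c).
Given (c), each circuit is a clique of $H$ and lies in one block.
The incidence graph of blocks and variables is a forest in which every variable has degree at most two.
Regarding the variables as edges, with new leaves where needed, gives (b).
\end{proof}

For a set cover program, the circuits are the minimal supports of the rows.
Hence, condition (c) decides in polynomial time, from the constraint matrix, whether $D_k(X)$ is basic.
For acyclic subgraphs, the condition is more explicit.

\begin{corollary}
Let $X$ be the family of acyclic arc sets of a loopless digraph, and let $k\geq3$.
Then, $D_k(X)$ is basic if and only if the incidence graph of arcs and directed cycles is a forest in which each arc has degree at most two.
\end{corollary}
\begin{proof}
The condition says that Proposition~\ref{prop:packing}(b) holds with connected matroids that have at most one circuit each.
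It remains to exclude a connected $M_v$ with several circuits.
Such a matroid contains distinct directed cycles $C,C'$ with a common arc.
Then, $C'$ contains a directed path $Q$ between two distinct vertices of $C$ that has no arc or inner vertex in $C$.
The union $C\cup Q$ has exactly two directed cycles, and they share an arc.
This contradicts circuit elimination.
\end{proof}

\section{Diameter Polytopes of the LOP and the Symmetric TSP}\label{sec:lop-tsp}
We now turn to the two problems studied in~\cite{Cameron2020}.
In the linear ordering problem (LOP), $x_{ij}=1$ means that $i$ precedes $j$.
In the symmetric traveling salesman problem (TSP), $x_{ij}=1$ means that the tour uses the edge $ij$.
For these problems, the answer is the same for all $k\geq2$.

\begin{proposition}
Let $k\geq2$.
The $k$-diameter polytope of the LOP on $n$ items is basic if and only if $n\leq3$.
That of the TSP on $n\geq3$ cities is basic if and only if $n\leq4$.
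\end{proposition}
\begin{proof}
For the LOP with $n=3$, the vector $(x_{12},x_{23},x_{31})$ ranges over the binary vectors with sum one or two.
For the TSP with $n=4$, the vector $(x_{12},x_{13},x_{14})$ ranges over those with sum two.
Both sets are generalized matroids, and every other variable is a twin of one of these.
Hence, both feasible sets are matroidal trees.
The smaller cases are trivial.

For larger $n$, it suffices to find two directions that give opposite signs to the same pair, since this violates $2$-exactness.
Consider the LOP with $n\geq4$.
On the face $x_{23}=x_{41}=1$, the pair $(x_{12},x_{34})$ takes the values $10$ and $01$, but not $11$.
Thus, some direction has $d_{12}d_{34}=-1$.
Exchanging the labels $3$ and $4$ gives a direction with $d_{12}d_{34}=1$.

Consider the TSP with $n\geq5$, and the tours $(1,2,3,4,5,\ldots,n)$ and $(1,3,4,2,5,\ldots,n)$.
Fix all variables on which they agree.
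The degree equations give
\[
x_{12}=x_{23}=x_{45}=1-x_{13}=1-x_{24}=1-x_{25},
\]
so the two tours form a cell.
Its direction has $d_{12}d_{45}=1$ and $d_{13}d_{45}=-1$.
Exchanging the labels $2$ and $3$ gives a direction with $d_{12}d_{45}=-1$.
\end{proof}

This agrees with the two additional inequalities for four cities that are displayed in the conclusion of~\cite{Cameron2020}.
For $n=4$, we have $x_{12}+x_{13}=2-x_{23}$ and $y_{12}+y_{24}=2-y_{23}$.
Hence, $x_{12}+x_{13}+y_{12}+y_{24}+z_{23}\geq3$ is the linking inequality $x_{23}+y_{23}-z_{23}\leq1$ in another form, and likewise for $z_{14}$.

\section{Conclusion}
For three or more solutions, the inherited and linking inequalities describe the diameter polytope exactly when the feasible set is a matroidal tree (Corollary~\ref{cor:polytope}).
For uniform solutions, the corresponding class consists of lattices with complemented variables (Theorem~\ref{thm:uniform}).
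The first classification holds for all valuations on the cube (Theorem~\ref{thm:main}).
It therefore also identifies the valuations for which every market has an equilibrium (Corollary~\ref{cor:market}).

Two questions remain open.
The first is to find a structural description of the $2$-exact sets, which include both matroidal trees and lattices.
The second concerns bounded integer variables.
Zonotopes show that the network conclusion fails there, but we do not know whether exactness for some fixed number of solutions still implies exactness for every number.

\end{document}
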